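# Tokenisation with One Token is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokenisation stays NP-hard over a one-letter alphabet, but the known reductions let the vocabulary grow with the input. We ask what happens when the vocabulary is bounded as well. We study unary direct tokenisation, which is also the problem of choosing $K$ coin denominations, besides the unit coin, to pay $M$ given prices. With string-lengths written in binary, we prove that choosing **one token for two strings** is NP-complete. For one token and any fixed $M\ge3$, the best polynomial-time approximation ratio is **exactly 2**, unless P = NP. With **two tokens and three strings**, it is NP-hard to achieve ratio $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the largest length. These results determine, for every fixed $M$ and $K$, whether the problem is in P and whether it is in APX. When strings are written out in full, exhaustive search is polynomial for fixed $K$. We show that this version is W[1]-hard in $K$, and that the exponent of exhaustive search is optimal up to a logarithmic factor under the exponential time hypothesis.

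## 1 Introduction

A tokeniser is commonly chosen to compress a dataset as far as a vocabulary budget allows. Finding the best one is NP-hard (Kozma and Voderholzer, 2024; Whittington et al., 2025; Lim et al., 2025). Kastreva et al. (2026a) showed that large alphabets are not the cause, since direct tokenisation is strongly NP-complete over a single letter. They also observed that this unary problem is a general form of the optimal coin denomination problem discussed by Shallit (2003).

Later work has strengthened these results. Binary tokenisation has no constant-factor approximation (Baliga et al., 2026; Bastan et al., 2026; Ion et al., 2026; Kastreva et al., 2026b). Unary tokenisation is APX-hard in both its direct (Kastreva et al., 2026b) and bottom-up (Ion et al., 2026) variants. All these reductions use a growing number of tokens, which suggests that the difficulty lies in coordinating many choices. Does tokenisation become easy when only a few tokens must be chosen?

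A unary string can be given in full or by its length, and the question takes a different form in each case. For full strings, a fixed budget allows exhaustive search, and we ask whether its exponent must grow with the budget. For lengths, it is not even clear how to choose a single token. There is reason to expect an algorithm when the numbers $M$ of strings and $K$ of tokens are both fixed. Finding the best segmentation for given tokens is then an integer linear program in fixed dimension, and so is finding the best tokens for given usage counts. Both are solvable in polynomial time (Lenstra, 1983).

We show that doing the two together is hard in every non-trivial case. The table summarises our results for lengths written in binary, assuming P ≠ NP.

| Fixed parameters | Decision problem | Polynomial-time approximation |
|---|---|---|
| $M\le K$ | trivial | exact |
| $K=1$, $M=2$ | NP-complete (Theorem 1) | ratio 2 is achievable (Theorem 2) |
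| $K=1$, $M\ge3$ | NP-complete | best ratio is exactly 2 (Theorems 2 and 3) |
| $2\le K<M$ | NP-complete | no ratio $2^{(\log N)^{1-\varepsilon}}$ (Theorem 4) |

For full strings, we prove that unary direct tokenisation is W[1]-hard in $K$ (Theorem 5). Along the way, we obtain NP-hardness of the approximate common divisor problem for two integers.

## 2 Tokenisation with Bounded Vocabularies

We use the unary direct model of Kastreva et al. (2026a) and identify a string with its length. A **dataset** $\mathcal D$ consists of distinct positive integers $t_1,\dots,t_M$ with multiplicities $w_1,\dots,w_M$. We write $N=\max_i t_i$ and $T=\sum_i w_it_i$.

A **vocabulary** with budget $K$ consists of the single character, of length 1, and at most $K$ further tokens. The **direct tokeniser** writes each length in $\mathcal D$ as a sum of as few vocabulary elements as possible. The total number of summands is the **compressed length**, and $\mathrm{OPT}_K(\mathcal D)$ denotes its minimum over all vocabularies. Approximation ratios refer to this objective.

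In the **string representation**, the input has size $\Theta(T)$. In the **string-length representation**, all numbers are written in binary, as is natural for prices. Sections 3 and 4 use the latter, and Section 5 uses the former.

**Definition 1.** Fix $M,K\ge1$. An instance of **$(M,K)$-tokenisation** is a dataset $\mathcal D$ with at most $M$ distinct lengths, in the string-length representation. The decision problem asks whether $\mathrm{OPT}_K(\mathcal D)\le\delta$ for a given $\delta$. The optimisation problem asks for a vocabulary of minimum compressed length.

The decision problem is in NP (Kastreva et al., 2026a). If $M\le K$, every string can be made a token. We use Lenstra's (1983) theorem that integer linear programs with a fixed number of variables are solvable in polynomial time. In particular, a given vocabulary can be evaluated in polynomial time for fixed $K$, so a gap in $\mathrm{OPT}_K$ gives hardness of approximation.

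Hardness passes to larger $M$ by definition. It passes to larger $K$ by the following fact.

**Fact 1.** *Let $\mathcal D'$ be $\mathcal D$ with one added string of length $(T+1)^2$. Then $\mathrm{OPT}_{K+1}(\mathcal D')=\mathrm{OPT}_K(\mathcal D)+1$.*

*Proof.* Making the new string a token gives the upper bound, which is at most $T+1$. An optimal segmentation of the new string therefore contains a token of length at least $T+1$. This token fits in no string of $\mathcal D$, so $\mathcal D$ is encoded with the other $K$ tokens. ∎

## 3 One Token is Hard to Decide and Approximate

### 3.1 Quadratic Congruences with a Gap

Manders and Adleman (1978) proved that it is NP-complete to decide whether $x^2\equiv\alpha\pmod m$ has a solution below a given bound. We need a version whose negative instances also exclude somewhat larger roots, including fractional ones.

**Definition 2.** A **gap congruence instance** consists of positive integers $(m,\alpha,X,V)$ with $\alpha<m$, $V\ge8$ and $VX\le m$.

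- It is **positive** if $x^2\equiv\alpha\pmod m$ for some integer $1\le x\le X$.
- It is **negative** if $\xi^2\not\equiv\alpha\zeta^2\pmod m$ for all integers $|\xi|\le VX$ and $1\le\zeta\le V$.

In a positive instance, $x^2=\alpha+mk$ for an integer $0\le k\le X$. We call $(x,k)$ a **witness**.

**Lemma 1.** *Given a Partition instance of size $n$ and an integer $V\ge8$, one can compute in time $\mathrm{poly}(n,\log V)$ a gap congruence instance $(m,\alpha,X,V)$ with $\log m=O(n^2\log V)$. It is positive if a partition exists, and negative otherwise.*

Partition is NP-complete (Karp, 1972). The proof of the lemma, in Appendix A, uses Manders and Adleman's construction with larger prime powers. What we add is that the construction then tolerates the denominator $\zeta$.

### 3.2 Choosing One Token for Two Strings is NP-Complete

With one token $c$, a string $t_i=q_ic+r_i$ is encoded by $q_i$ copies of $c$ and $r_i$ single characters. Our reduction uses the second string to confine $q_1$ to an arithmetic progression. Along this progression, the remainder $r_1$ evaluates a quadratic polynomial.

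**Reduction 1.** Given a gap congruence instance, let $a=10m$, $\lambda=a^{12}$ and $u=a^2\lambda m+1$. The dataset has one copy of each of
$$t_1=\lambda(u^2-a^2\alpha+1),\qquad t_2=\lambda(a\lambda mu-a\alpha+2X).$$
Set $K=1$ and $\delta=u+a\lambda m+4\lambda X$.

**Theorem 1.** *The $(2,1)$-tokenisation decision problem is NP-complete.*

*Proof sketch.* The full proof is in Appendix B. For integers $x,k$, put
$$q_1=u+ax,\qquad q_2=a\lambda m+x,\qquad c=\lambda(u-ax)+k. \tag{1}$$
With $p=x^2-\alpha-mk$, the remainders $r_i=t_i-q_ic$ are
$$r_1=\lambda a^2p+\lambda-k(1+ax),\qquad r_2=\lambda ap+\lambda(2X-x)-kx. \tag{2}$$

**Forward step.** A witness has $p=0$, so both remainders are small and non-negative.

**Backward step.** Every encoding with at most $\delta$ symbols has the form (1), with $x$ and $k$ tiny compared with $\lambda$. The bound on $r_1$ then forces $p=0$, and the bound on $r_2$ forces $|x|\le8X$. ∎

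The approximate common divisor problem was introduced in cryptanalysis by Howgrave-Graham (2001). Lattice methods solve it when the errors are small enough (see also Cohn and Heninger, 2013). The same reduction shows that the unrestricted problem is hard for two integers.

**Corollary 1.** *Given positive integers $t_1,t_2,C,E$, it is NP-hard to decide whether some integer $c\ge C$ has a multiple within distance $E$ of $t_1$ and a multiple within distance $E$ of $t_2$.*

### 3.3 The Approximation Threshold for One Token is 2

If the token may have a real length, it can be eliminated, leaving linear constraints on the counts $q_i$. Lagarias (1985) used Lenstra's algorithm in a similar way for simultaneous Diophantine approximation in fixed dimension. Rounding the length down then costs at most one character per use of the token.

**Theorem 2.** *For every fixed $M$, $(M,1)$-tokenisation has a polynomial-time 2-approximation.*

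*Proof.* For a non-negative integer vector $q$, let $Q(q)=\sum_iw_iq_i$. For each index $h\le M$ and each $\varrho\in\{0,1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, minimise $Q(q)$ subject to
$$1\le q_h\le t_h,\qquad t_hq_i\le t_iq_h\ \text{ for all }i,\qquad (T-\varrho)\,q_h\le t_h\,Q(q).$$
This is an integer linear program in $M$ variables. If it is feasible, take the candidate token $c=\lfloor t_h/q_h\rfloor$. Since $q_ic\le t_i$ for all $i$, its compressed length is at most
$$Q+T-cQ\le Q+T-(t_h/q_h-1)Q\le2Q+\varrho.$$
We return the best candidate.

Let an optimal solution use token $c^*$ with counts $q^*\ne0$; if it uses only characters, take $c^*=1$ and $q^*_i=t_i$. Its cost is $Q^*+R^*$, where $Q^*=Q(q^*)$ and $R^*=T-c^*Q^*$. Choose $h$ to minimise $t_h/q_h^*$ among the non-zero counts, and choose $\varrho$ with $R^*\le\varrho\le2R^*$. As $t_h/q^*_h\ge c^*$, the vector $q^*$ is feasible for this program. Its candidate thus costs at most $2Q^*+2R^*$. ∎

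To show that this loss is unavoidable, we build a dataset on which rounding wastes almost a whole character per use, unless the congruence has a small root. The main tool is a single integer whose remainders recognise witnesses.

**Lemma 2.** *Let $m\ge1000$ and $1\le\alpha<m$. Put $Z=m^{15}$, $U=Z^{18}+1$ and $q(x,k)=U+Z^{14}x+Z^5k$. Given an integer $0\le\tau\le Z^{45}$, one can compute in polynomial time an integer $t\in[\tau,\tau+100Z^{44}]$ such that, for all integers $|x|,|k|\le m$,*
$$\frac{t\bmod q(x,k)}{q(x,k)}\ \begin{cases}\le1/m&\text{if }x^2=\alpha+mk,\\ \ge1-1/m&\text{otherwise.}\end{cases}$$

The proof is in Appendix C. It chooses $t$ so that the Taylor expansion of $t/q(x,k)$ agrees closely, modulo 1, with a tiny multiple of $\frac12-(x^2-\alpha-mk)^2$. Squaring the Manders–Adleman polynomial is a standard device (De Loera et al., 2006). Here the jump of the fractional part at 0 turns its sign into a constant gap.

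**Reduction 2.** Fix an integer $R\ge10$ and take a gap congruence instance with $V=100R$. Let $t_1$ be given by Lemma 2 with $\tau=\lceil Z^{45}/(RX)\rceil$. With $\theta_2=Z^{13}/U$ and $\theta_3=Z^4/U$, let
$$t_i=\lceil\theta_it_1+4U/R\rceil\qquad(i=2,3).$$
The dataset has one copy of each of $t_1,t_2,t_3$, and $K=1$.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate $(3,1)$-tokenisation within $2-\varepsilon$.*

*Proof sketch.* The full proof is in Appendix D.

**Forward step.** For a witness $(x,k)$, the token $\lfloor t_1/q(x,k)\rfloor$ gives compressed length at most $(1+17/R)U$.

**Backward step.** In a cheap encoding, the two shorter strings force the token to occur exactly $q(x,k)$ times in $t_1$, for some $|x|,|k|\le VX$. In a negative instance, Lemma 2 then leaves almost as many single characters as tokens. Hence $\mathrm{OPT}_1\ge(2-1/R)U$. ∎

## 4 Tokenisation with Two Tokens is not in APX

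With one token, only the rounding step stands in the way of a near-optimal solution. With two tokens, the choice of counts is itself hard. View three strings as a vector $t\in\mathbb N^3$. We must find two short non-negative count vectors whose cone contains $t$. We place $t$ on a conic in such a way that one of these vectors has to lie on the conic too.

**Reduction 3.** Given an integer $W\ge2$, take a gap congruence instance with $V=4W^3$. Let $Y=2mX$, $\Delta=mY^2$, $b=2m\Delta$ and $G=2(W\Delta)^3$. Define
$$t_3=mb^2,\qquad t_2=Yt_3+1-\alpha b^2,\qquad t_1=mYt_2+mb.$$
The dataset has one copy of each of $Gt_1,Gt_2,Gt_3$, and $K=2$.

**Theorem 4.** *Fix $M>K\ge2$ and $0<\varepsilon<1$. It is NP-hard to approximate $(M,K)$-tokenisation within $2^{(\log N)^{1-\varepsilon}}$.*

*Proof sketch.* The full proof is in Appendix E. In suitable integer coordinates $(\kappa,\xi,\zeta)$, the vector $t$ lies on the conic $\xi^2=\zeta(m\kappa+\alpha\zeta)$.

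**Forward step.** A witness gives a second point $(k,x,1)$ on this conic. The plane through the two points contains two short non-negative vectors that generate $t$. This gives $\mathrm{OPT}_2\le10\Delta$.

**Backward step.** Suppose $\mathrm{OPT}_2\le W\Delta$. The factor $G$ makes single characters negligible, so the two count vectors span a plane through $t$. The equation of this plane splits into two base-$b$ digits, which together put one count vector on the conic. Its coordinates show that the instance is not negative.

Taking $W$ exponentially large and applying Fact 1 gives the theorem. ∎

For comparison, the first $K$ powers of $\lceil N^{1/(K+1)}\rceil$ always achieve ratio $O(N^{1/(K+1)})$. The exponent $1-\varepsilon$ in Theorem 4 therefore cannot be replaced by 1.

## 5 Tokenisation of Full Unary Strings is W[1]-Hard

In the string representation, all vocabularies can be tried in time $T^{K+O(1)}$. We now show that this is close to optimal.

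Binary constraint satisfaction with $J$ constraints and domain size $n$ is W[1]-hard in $J$, as it contains multicoloured clique (Fellows et al., 2009). Under the exponential time hypothesis (ETH), it has no $g(J)\,n^{o(J/\log J)}$-time algorithm for any function $g$ (Marx, 2010). We can subdivide every constraint with a fresh variable and an equality constraint, and add unused variables. We may thus assume that there are $J$ variables and at most $J$ constraints, each joining a *left* variable to a *right* one.

Let $d=2J$ and $h=\lceil n^{1/J}\rceil$. Encode values injectively as vectors in $\{0,\dots,h\}^d$, using the first $J$ coordinates for left variables and the last $J$ for right variables. The sum of a left and a right code determines both values. The task is then to choose $v_1,\dots,v_J\in\{0,\dots,h\}^d$ that pass $E\le2J$ **tests**
$$\textstyle\sum_{j\in I_e}v_j\in R_e,\qquad |I_e|\in\{1,2\},\qquad e=1,\dots,E.$$
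Tests on one variable check that $v_j$ is a valid code, and tests on two variables check the constraints. We write $|v|$ for the sum of the coordinates of $v$.

The next reduction borrows two devices from Kastreva et al. (2026a): digits in a large base, and subdatasets with steeply decreasing multiplicities. Its new feature is that each free token has $(h+1)^d$ equally good lengths until the last subdataset breaks the tie.

**Reduction 4.** Let $C=J(dh+4)$, $B=10C^2$, $\langle v\rangle=\sum_{i=1}^dv_iB^i$ and $A=\langle h,\dots,h\rangle$. Let
$$F_j=B^{d+2j-1},\qquad F'_j=B^{d+2j},\qquad G_e=B^{d+2J+e},\qquad F(I)=\textstyle\sum_{j\in I}F_j.$$
Put $\Lambda=2dh+1$, $H=2J\Lambda$ and $L=2^dH\Lambda^{d+1}$. Define $\mu_e$ on $\{0,\dots,2h\}^d$ by requiring, for every $v$ in this box,
$$\sum_{a\ge v}\mu_e(a)=\tau_e(v):=\left\lfloor\frac{L+H\cdot\mathbf 1[v\in R_e]}{1+|v|}\right\rfloor, \tag{3}$$
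where $a\ge v$ is meant coordinatewise. The dataset has three parts.

- $\mathcal D_1$ contains $B,B^2,\dots,B^d$ and, for each test $e$, the lengths $G_e+|I_e|+1$ and $G_e+F(I_e)$. Each occurs $f$ times.
- $\mathcal D_2$ contains, for each $j$, the lengths $F_j+A$, $F'_j+A$ and $F_j+F'_j+A$. Each occurs $f'$ times.
- $\mathcal D_3$ contains, for each $e$ and $a$, the length $G_e+F(I_e)+\langle a\rangle+|I_e|+1$. It occurs $\mu_e(a)$ times.

Here $f'=1+2C\sum_e\tau_e(0)$ and $f=f'(C+1)$. The budget is $K=d+2E+2J\le8J$.

**Theorem 5.** *In the string representation, unary direct tokenisation is W[1]-hard with parameter $K$. Under ETH, it cannot be solved in time $g(K)\,T^{o(K/\log K)}$ for any function $g$.*

*Proof sketch.* The full proof is in Appendix F. An optimal vocabulary contains every string of $\mathcal D_1$. The strings of $\mathcal D_2$ force its other tokens to be $F_j+\langle v_j\rangle$ and $F'_j+A-\langle v_j\rangle$, for arbitrary vectors $v_j$. By (3), the strings of test $e$ in $\mathcal D_3$ then shrink by about $L+H$ symbols if the test passes, and by about $L$ otherwise. ∎

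## 6 Conclusion and Limitations

Direct tokenisation remains hard when the alphabet, the vocabulary and the number of strings are all as small as they can non-trivially be. One token for a fixed number of strings can be approximated within a factor of 2, while a second token rules out every constant factor. For full strings, the budget must appear in the exponent of the running time, unless FPT = W[1].

The hard instances of Sections 3 and 4 describe exponentially long strings. This is unavoidable for fixed $K$, and it means that these results are incomparable with APX-hardness for full unary strings. They are also specific to direct tokenisation, since a fixed number of merges over one letter yields only constantly many bottom-up tokenisers.

We leave three questions open. Can $(2,1)$-tokenisation be approximated within a factor below 2? Can Theorem 4 be strengthened to $N^{\gamma}$ for some $\gamma>0$? Can the factor $\log K$ be removed from Theorem 5?

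## A Proof of Lemma 1

Partition asks whether given positive integers have a signed sum equal to 0. Multiply them by 3 and append the number 1. The resulting numbers $b_1,\dots,b_J$ have a signed sum equal to $\pm1$ exactly when a partition exists. Let $S=\sum_jb_j$.

Let $p_0,\dots,p_J$ be the first $J+1$ odd primes. Let $P_0$ be the least power of $p_0$ above $V^2(S+1)$. For $j\ge1$, let $P_j$ be the least power of $p_j$ above $4JV^2P_0$, and put $\Pi=P_1\cdots P_J$.

Choose $\theta_j=y_j\Pi/P_j$ with $1\le y_j\le2P_0$, such that $\theta_j\equiv b_j\pmod{P_0}$ and $p_j\nmid\theta_j$. This is possible because two values of $y_j$ satisfy the congruence, and their difference $P_0$ is not divisible by $p_j$. Set $X=\sum_j\theta_j$ and $m=P_0\Pi$, and define $1\le\alpha<m$ by
$$\alpha\equiv1\pmod{P_0},\qquad\alpha\equiv X^2\pmod\Pi.$$
Then $2V^2X<\Pi$, so $VX\le m$. Also $X\equiv\theta_j\pmod{P_j}$, so $p_j\nmid X$ for $j\ge1$. Every $P_j$ has $O(n+\log V)$ bits, which gives the bounds on size and time.

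For signs $\sigma_1,\dots,\sigma_J$, let $x_\sigma=\sum_j\sigma_j\theta_j$. Then
$$|x_\sigma|\le X,\qquad x_\sigma\equiv\sigma_jX\pmod{P_j}\ \ (j\ge1),\qquad x_\sigma\equiv\textstyle\sum_j\sigma_jb_j\pmod{P_0}.$$

**Forward step.** If $\sum_j\sigma_jb_j=\pm1$, then $x=|x_\sigma|$ lies in $[1,X]$ and satisfies $x^2\equiv\alpha\pmod m$.

**Backward step.** Suppose that $\xi^2\equiv\alpha\zeta^2\pmod m$ with $|\xi|\le VX$ and $1\le\zeta\le V$.

Let $P$ be a power of an odd prime $p$, let $p\nmid g$, and suppose that $P\mid(\xi-g\zeta)(\xi+g\zeta)$. The two factors differ by $2g\zeta$, so one of them has $p$-adic valuation at most that of $\zeta$. Hence $P\mid\zeta(\xi-\sigma g\zeta)$ for some sign $\sigma$.

Apply this with $(P,g)=(P_j,X)$ to obtain signs $\sigma_1,\dots,\sigma_J$. Then $\Pi$ divides $\zeta(\xi-\zeta x_\sigma)$, whose absolute value is at most $2V^2X<\Pi$. Thus $\xi=\zeta x_\sigma$.

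Now apply it with $(P,g)=(P_0,1)$ to obtain a sign $\sigma_0$. Then $P_0$ divides $\zeta^2(\sum_j\sigma_jb_j-\sigma_0)$, whose absolute value is at most $V^2(S+1)<P_0$. So $\sum_j\sigma_jb_j=\pm1$, and a partition exists. ∎

## B Proofs of Theorem 1 and Corollary 1

The definitions give
$$t_1-at_2=\lambda(u+1-2aX). \tag{4}$$
The first identity in (2) follows from $q_1c=\lambda(u^2-a^2x^2)+k(u+ax)$. Since $q_1=aq_2+1$, we have $ar_2=r_1+c-(t_1-at_2)$, which gives the second.

**Forward step.** Let $(x,k)$ be a witness and use (1). Both $k(1+ax)$ and $kx$ lie in $[0,\lambda]$. By (2), $0\le r_1\le\lambda$ and $0\le r_2\le2\lambda X$. The number of symbols is at most
$$u+a\lambda m+(a+1)X+\lambda+2\lambda X\le\delta.$$

The backward step rests on the following lemma.

**Lemma 3.** *Suppose that $t_i=q_ic+r_i$ for $i=1,2$, with integers $q_i$, $c\ge0.8\lambda u$ and $|r_i|\le2u$.*

1. *Equation (1) holds for some integers $x,k$ with $|x|\le a^3$.*
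2. *If also $|r_1|,|r_2|\le5\lambda X$, the congruence instance is not negative.*

*Proof.* Let $j=q_1-aq_2$. By (4), $jc=\lambda(u+1-2aX)-r_1+ar_2$. Since $2a\lambda X\le u$,
$$|jc-\lambda u|\le u+2u+2au\le3au<\lambda u/2.$$
As $c\ge0.8\lambda u$, this forces $j=1$. So (1) holds with $x=q_2-a\lambda m$ and $k=c-\lambda(u-ax)$. Moreover,
$$axc=(t_1-\lambda u^2)-r_1+u(\lambda u-c).$$
The right side has absolute value at most $u+2u+3au^2\le4au^2$. Hence $|x|\le5u/\lambda\le6a^2m\le a^3$.

For the second part, we have $kq_1=\lambda a^2(x^2-\alpha)+\lambda-r_1$ and $q_1\ge u-a^4\ge\lambda a^2$. Thus $|k|\le2a^6$, and both $|k(1+ax)|$ and $|kx|$ are at most $4a^{10}\le\lambda$. The first identity in (2) now gives $\lambda a^2|p|\le7\lambda X<\lambda a^2$, so $p=0$. The second gives $|2X-x|\le6X$. Therefore $x^2\equiv\alpha\pmod m$ and $|x|\le8X\le VX$. ∎

**Backward step.** Suppose that $t_i=q_ic+r_i$ with non-negative $q_i,r_i$ of total at most $\delta$. We have $\delta\le1.1u$ and $t_1-\delta\ge0.9\lambda u^2$, so $c\ge(t_1-\delta)/\delta\ge0.8\lambda u$. Part 1 of Lemma 3 gives
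$$r_1+r_2\le\delta-q_1-q_2=4\lambda X-(a+1)x\le5\lambda X.$$
By part 2, the instance is not negative. With Lemma 1 for $V=8$, this proves Theorem 1. ∎

For Corollary 1, take $C=\lceil0.8\lambda u\rceil$ and $E=2\lambda X$. The token from the forward step is at least $C$, and Lemma 3 gives the converse. ∎

## C Proof of Lemma 2

Let $\phi(x,k)=m^{-6}\big(\tfrac12-(x^2-\alpha-mk)^2\big)$. For integers $|x|,|k|\le m$, it equals $m^{-6}/2$ if $x^2=\alpha+mk$, and otherwise lies in $[-9m^{-2},-m^{-6}/2]$. It therefore suffices to make $t/q(x,k)$ lie within $m^{-7}$ of $\phi(x,k)$ modulo 1.

**Step ① (expansion).** Write $q(x,k)=U(1+y)$, so that $|y|\le2m/Z^4$. Any $t$ in the stated interval has $t/U\le2Z^{27}$. Expanding $1/(1+y)$ to degree 6 gives
$$\frac t{q(x,k)}=\sum_{i+j\le6}(-1)^{i+j}\binom{i+j}i\,t\omega_{ij}\,x^ik^j+\rho,\qquad\omega_{ij}=\frac{Z^{14i+5j}}{U^{i+j+1}},$$
where $|\rho|\le2Z^{27}\cdot2|y|^7\le512m^7/Z$. Define rationals $\beta_{ij}$ by writing $\phi=\sum_{i+j\le6}(-1)^{i+j}\binom{i+j}i\beta_{ij}x^ik^j$.

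Call $4i+13j$ the *weight* of $(i,j)$. Then $\omega_{ij}$ lies between one half of $Z^{-4i-13j}/U$ and that value. Exactly twelve pairs have weight at most 26, and their weights are distinct:
$$0,4,8,12,16,20,24\ \ (j=0),\qquad13,17,21,25\ \ (j=1),\qquad26\ \ (j=2).$$
They include all monomials of $\phi$, namely $1,x^2,x^4,k,x^2k$ and $k^2$. Every other pair with $i+j\le6$ has weight at least 29, so it has $\beta_{ij}=0$ and $t\omega_{ij}\le2/Z^2$.

**Step ② (choice of $t$).** Start with $t=\tau$, and process the twelve pairs in order of decreasing weight. For the pair $(i,j)$, increase $t$ by
$$\big\lceil\{\beta_{ij}-t\omega_{ij}\}/\omega_{ij}\big\rceil\le2/\omega_{ij},$$
where braces denote the fractional part. After this, $t\omega_{ij}$ is within $\omega_{ij}\le1/Z$ of $\beta_{ij}$ modulo 1.

Each later pair has $\omega\ge Z\omega_{ij}/2$, so its increment moves $t\omega_{ij}$ by at most $4/Z$. At the end, every $t\omega_{ij}$ with $i+j\le6$ is thus within $45/Z$ of $\beta_{ij}$ modulo 1. The total increase is at most $48UZ^{26}\le100Z^{44}$.

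**Step ③ (total error).** The factors $\binom{i+j}ix^ik^j$ are integers, and their absolute values sum to at most $128m^6$. Modulo 1, the distance between $t/q(x,k)$ and $\phi(x,k)$ is therefore at most
$$(45\cdot128\,m^6+512\,m^7)/Z\le m^8/Z=m^{-7}.\qquad∎$$

## D Proof of Theorem 3

Since $m\ge VX=100RX\ge1000$, Lemma 2 applies and gives
$$Z^{45}/(RX)\le t_1\le2Z^{45}/(RX).$$
The equations
$$q_3=Z^4j+x,\qquad q_2=Z^9q_3+k,\qquad q_1=Z^5q_2+j$$
define a bijection between integer triples $(j,x,k)$ and $(q_1,q_2,q_3)$. Under it,
$$q_1=Uj+Z^{14}x+Z^5k,$$
$$e_2:=Uq_2-Z^{13}q_1=Z^9x+k,\qquad e_3:=Uq_3-Z^4q_1=x-Z^9k.$$
Let $o_i=t_i-\theta_it_1$, which lies in $[4U/R,\,4U/R+1]$. For any token $c$, the remainders $r_i=t_i-q_ic$ satisfy
$$r_i=\theta_ir_1+o_i-ce_i/U\qquad(i=2,3). \tag{5}$$

**Forward step.** Let $(x,k)$ be a witness, and take $j=1$ and $c=\lfloor t_1/q_1\rfloor$. Then $U\le q_1\le U+U/m$ and $0\le q_2,q_3\le U/m$. Lemma 2 gives $0\le r_1\le2U/m$. Also
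$$|ce_i/U|\le2Z^9Xt_1/U^2\le4U/R,$$
so (5) gives $0\le r_i\le r_1+8U/R+1$ for $i=2,3$. The compressed length is at most
$$U+9U/m+16U/R+2\le(1+17/R)\,U.$$

**Backward step.** Let the instance be negative, and consider an encoding with at most $2U$ symbols. As $r_1\le2U\le t_1/2$, we have $q_1\ge1$ and $c\ge t_1/(2q_1)$. For $i=2,3$, both $r_i$ and $\theta_ir_1+o_i$ lie in $[0,2U]$. So (5) gives $|e_i|\le2U^2/c\le4U^2q_1/t_1$.

Let $D=\max(|x|,|k|)$. One of $|e_2|,|e_3|$ is at least $(Z^9-1)D$. Therefore
$$D\le5RX\,q_1/U\le10RX\le VX\le m.$$
The first of these inequalities also gives $|q_1-jU|\le2Z^{14}D\le q_1/m$. Hence $j\ge1$ and $q_1\ge jU(1-1/m)$.

- If $j\ge2$, then $q_1\ge(2-2/m)U$.
- If $j=1$, then $q_1=q(x,k)$. The instance is negative and $|x|\le VX$, so $x^2\ne\alpha+mk$. Lemma 2 gives $r_1\ge t_1\bmod q_1\ge(1-1/m)q_1$, and thus $q_1+r_1\ge(2-3/m)U$.

In both cases the encoding has at least $(2-1/R)U$ symbols. The ratio $(2-1/R)/(1+17/R)$ exceeds $2-\varepsilon$ for a large enough constant $R$, and Lemma 1 completes the proof. ∎

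## E Proof of Theorem 4

Define four linear forms on $\mathbb Z^3$:
$$\kappa(z)=z_2-Yz_3,\qquad\xi(z)=z_1-mYz_2,\qquad\zeta(z)=z_3,\qquad\eta=m\kappa+\alpha\zeta.$$
The map $z\mapsto(\kappa,\xi,\zeta)$ is a linear bijection of $\mathbb Z^3$. At $t=(t_1,t_2,t_3)$ we have
$$(\kappa,\xi,\zeta)=(1-\alpha b^2,\ mb,\ mb^2),\qquad\eta=m.$$
Since $m\mid b$, the numbers $1-\alpha b^2$ and $mb$ are coprime, so $t$ is a primitive vector. We will also use $Y\Delta=Xb$ and
$$t_1\ge mYt_2\ge mY(Y-1)t_3\ge\Delta t_3/2. \tag{6}$$

**Lemma 4 (forward step).** *If the instance is positive, then $\mathrm{OPT}_2\le10\Delta$.*

*Proof.* Let $(x,k)$ be a witness. Let $z$ and $y$ be the vectors whose coordinates $(\kappa,\xi,\zeta)$ are $(k,x,1)$ and $(bx+1,mb,0)$. Comparing these coordinates and using $mk=x^2-\alpha$ gives
$$t=mb^2z-(bx-1)y.$$
Here $z_3=1$, $z_2=Y+k$ and $\Delta\le z_1\le2\Delta$, so the entries of $z$ sum to at most $3\Delta$. Also $y_1=mY(bx+1)+mb\le3mYbX=3\Delta^2$.

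Put $w=\lceil y_1/z_1\rceil\le3\Delta$ and $z'=wz-y$. Then $0\le z'_1\le2\Delta$ and $z'_3=w$. Since $wx\le3\Delta X\le mb$,
$$z'_2=\frac{z'_1+mb-wx}{mY}\in[0,\ 2Y+\Delta/X]\subseteq[0,2\Delta].$$
Finally, $t=sz+s'z'$ with the positive integers $s'=bx-1$ and $s=mb^2-ws'$. The tokens $Gs$ and $Gs'$ therefore encode the dataset with at most $3\Delta+7\Delta$ symbols. ∎

**Lemma 5 (backward step).** *If $\mathrm{OPT}_2\le W\Delta$, then the instance is not negative.*

*Proof.* Let $\delta=W\Delta$. Write $Gt=sz+s'z'+r$, where $s\ge s'\ge1$ are the tokens and $z,z',r$ are non-negative integer vectors whose entries sum to at most $\delta$ in total. Then $Gt_1\le s\delta$, so $z_i\le Gt_i/s\le\delta t_i/t_1$. By (6),
$$z_2\le WY,\qquad z_3\le2W. \tag{7}$$

**Step ① (the counts span a plane through $t$).** Let $\nu=z\times z'$, whose entries have absolute value at most $\delta^2$. Then $G|\nu\cdot t|=|\nu\cdot r|\le\delta^3<G$, so $\nu\cdot t=0$.

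Suppose that $\nu=0$. As $G>\delta$, some $v\in\{z,z'\}$ is non-zero, and both count vectors are parallel to $v$. Then $G(v\times t)=v\times r$ has entries of absolute value at most $\delta^2<G$, so $v\times t=0$. Since $t$ is primitive, $v$ is a non-zero integer multiple of $t$. This contradicts $t_3>\delta$. Hence $\nu\ne0$.

**Step ② (the plane has small coefficients).** View $\nu$ as an integer combination of the forms $\kappa,\xi,\zeta$. It vanishes at $t$, so by coprimality its coefficient of $\kappa$ equals $mbc_0$ for some integer $c_0$. The form $b\eta-\xi$ also vanishes at $t$. Subtracting $c_0$ times this form leaves an integer combination of $\xi$ and $\zeta$ that vanishes at $t$, which is an integer multiple of $b\xi-\zeta$. Thus, for some integer $c_1$,
$$\nu=c_0(b\eta-\xi)-c_1(b\xi-\zeta).$$
In the standard coordinates,
$$\nu_1=-c_0-bc_1,\qquad\nu_3=c_1-b(mY-\alpha)c_0.$$
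By (7), $|\nu_1|=|z_2z'_3-z_3z'_2|\le WY\delta=W^2Xb$. Also $|\nu_3|\le\delta^2=W^2X\,mYb$.

Let $C=\max(|c_0|,|c_1|)$. If $C=|c_1|$, then $|\nu_1|\ge bC/2$. If $C=|c_0|$, then $|\nu_3|\ge mYbC/2$. In either case, $C\le2W^2X$.

Moreover, $c_0\ne0$. Otherwise $b\xi-\zeta$ vanishes at $z$ and $z'$, so $z_3$ and $z'_3$ are multiples of $b>\delta$. Both are then zero, which gives $r_3=Gt_3>\delta$.

**Step ③ ($z$ lies on the conic).** From now on, $\kappa,\xi,\zeta,\eta$ denote the values at $z$. The equation $\nu\cdot z=0$ reads
$$b\,(c_0\eta-c_1\xi)=c_0\xi-c_1\zeta.$$
By (7), both $|\xi|$ and $\zeta$ are at most $\delta$. The right side therefore has absolute value at most $2C\delta\le VX\Delta\le m\Delta<b$. So both sides vanish:
$$c_0\xi=c_1\zeta,\qquad c_0\eta=c_1\xi.$$
If $\zeta=0$, these equations give $\xi=\eta=0$ and hence $z=0$, contradicting $\nu\ne0$. Thus $1\le\zeta\le2W\le V$ and $|\xi|\le C\zeta\le VX$. The two equations also give
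$$\xi^2=\eta\zeta=(m\kappa+\alpha\zeta)\zeta\equiv\alpha\zeta^2\pmod m,$$
so the instance is not negative. ∎

To prove the theorem, start from a Partition instance of size $n$. Take $W=2^{n^c}$ for a fixed integer $c>2/\varepsilon$. Apply Lemma 1, then Reduction 3, and then Fact 1 a total of $K-2$ times. In polynomial time, this produces $K+1$ strings with $\log N=O(\log m)=O(n^{c+2})$.

By Lemmas 4 and 5, the optimum is at most $10\Delta+K$ if a partition exists, and exceeds $W\Delta$ otherwise. The gap is at least $2^{n^c}/(10+K)$. Since $(\log N)^{1-\varepsilon}=o(n^c)$, it exceeds $2^{(\log N)^{1-\varepsilon}}$ for all large $n$. ∎

## F Proof of Theorem 5

Call a vocabulary **compliant** if its added tokens are the strings of $\mathcal D_1$ together with
$$s_j=F_j+\langle v_j\rangle,\qquad s'_j=F'_j+A-\langle v_j\rangle\qquad(j=1,\dots,J),$$
for some $v_1,\dots,v_J\in\{0,\dots,h\}^d$.

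**Step ① (the dataset is well defined and small).** By Möbius inversion, (3) has the unique integer solution
$$\mu_e(a)=\sum_{S\subseteq\{i\,:\,a_i<2h\}}(-1)^{|S|}\,\tau_e(a+\mathbf 1_S).$$
Let $p$ be the number of coordinates with $a_i<2h$. Replacing each $\tau_e(v)$ by $L/(1+|v|)$ changes this sum by at most $2^dH$ and turns it into
$$L\sum_{i=0}^p\binom pi\frac{(-1)^i}{1+|a|+i}=\frac{L\,p!}{\prod_{i=0}^p(1+|a|+i)}\ge\frac L{\Lambda^{d+1}}=2^dH.$$
Hence $\mu_e(a)\ge0$.

The lengths, the multiplicities and the number of distinct strings are all $(2Jh)^{O(J)}$. Since $h\le2n^{1/J}$, the dataset can be written out in full in time $(2J)^{O(J)}n^{O(1)}$.

**Step ② (optimal vocabularies are compliant).** Any vocabulary containing $\mathcal D_1$ encodes the string of $\mathcal D_3$ indexed by $(e,a)$ with at most $|a|+|I_e|+2\le2C$ symbols. It thus encodes all of $\mathcal D_3$ with fewer than $f'$ symbols.

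A compliant vocabulary encodes the $j$-th triple of $\mathcal D_2$ with at most
$$(1+dh-|v_j|)+(1+|v_j|)+2=dh+4$$
symbols. It therefore spends fewer than $f'(C+1)=f$ symbols outside $\mathcal D_1$. By comparison with it, an optimal vocabulary contains $\mathcal D_1$ and spends at most $C$ symbols on one copy of $\mathcal D_2$.

For each $F\in\{F_j,F'_j\}$, the string $F+A$ must then use a token in $[F/C,2F]$. These $2J$ intervals are disjoint, and they contain neither 1 nor a string of $\mathcal D_1$. Each therefore contains exactly one token, which we call $s_j$ or $s'_j$, and the budget is exhausted.

The tokens that fit in strings of $\mathcal D_2$ are
$$1,\ B,\ \dots,\ B^d,\ s_1,\ s'_1,\ \dots,\ s_J,\ s'_J.$$
Each is at least $B/(2C)=5C$ times the previous one. So they satisfy no non-trivial integer relation whose coefficients have absolute values summing to at most $2C$.

Fix $j$. Let $\pi,\pi',\pi''$ be the vectors of token counts for $F_j+A$, $F'_j+A$ and $F_j+F'_j+A$. Let $\pi_A$ count $h$ copies of each of $B,\dots,B^d$. The vector $\pi+\pi'-\pi''-\pi_A$ is a relation of total absolute value at most $C+dh\le2C$. Hence
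$$\pi+\pi'=\pi''+\pi_A.$$
Since $\pi$ uses $s_j$ and $\pi'$ uses $s'_j$, the vector $\pi''$ uses both. The triple therefore costs $2|\pi''|+dh\ge dh+4$ symbols.

The $J$ triples cost at most $C=J(dh+4)$ in total, so equality holds for each. Thus $s_j+s'_j=F_j+F'_j+A$, and $\pi$ consists of one $s_j$ and at most $h$ copies of each of $B,\dots,B^d$. This is exactly compliance. The same argument shows that every compliant vocabulary spends exactly $C$ symbols on one copy of $\mathcal D_2$.

**Step ③ (the cost of a compliant vocabulary).** Consider the string of $\mathcal D_3$ indexed by $(e,a)$, and let $v=\sum_{j\in I_e}v_j$. All tokens have base-$B$ digits of at most $\max(h,3)\le C$, so adding at most $2C$ of them causes no carry. Comparing digits leaves two possible encodings of that length.

- The token $G_e+F(I_e)$ is completed by powers of $B$ and single characters. This takes $|a|+|I_e|+2$ symbols.
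- The token $G_e+|I_e|+1$ and the tokens $s_j$ with $j\in I_e$ are completed by powers of $B$. This is possible exactly when $a\ge v$, and it saves $1+|v|$ symbols over the first option.

The compressed length is therefore $\delta_0-\sum_e\Phi_e$, where
$$\delta_0=f(d+2E)+f'C+\sum_{e,a}\mu_e(a)\,(|a|+|I_e|+2)$$
and, by (3), $\Phi_e=(1+|v|)\,\tau_e(v)$. Since $1+|v|\le\Lambda$,
$$0\le L+H\cdot\mathbf 1[v\in R_e]-\Phi_e<\Lambda.$$

**Step ④ (the threshold).** If all tests pass, then $\sum_e\Phi_e>E(L+H)-E\Lambda\ge E(L+H)-H$. If some test fails, then $\sum_e\Phi_e\le E(L+H)-H$. The constraint instance is thus satisfiable if and only if
$$\mathrm{OPT}_K(\mathcal D)\le\delta_0-E(L+H)+H-1.$$
As $K=\Theta(J)$ and $T\le(2J)^{O(J)}n^{O(1)}$, this is a parameterised reduction. An algorithm with running time $g(K)\,T^{o(K/\log K)}$ would solve the constraint problem in time $g'(J)\,n^{o(J/\log J)}$ for some function $g'$, contradicting ETH. ∎
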